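# Online Transfer Learning of Diagnostic Policies from Imperfect Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinic learning which tests to order, and in what sequence, can draw on models of $K$ source populations. Its own patients are rarely an exact mixture of these. We study the cost of the mismatch for $T$ patients, $N$ arbitrarily correlated tests and a fixed number of diagnoses.

Suppose patients are drawn independently from a population at unknown Hellinger distance $h$ from the source mixtures, and a fully tested case is revealed completely. We achieve expected regret $O((\sqrt{KNT}+hT+K^2)\log T)$ against the optimal adaptive policy. The mismatch is thus not multiplied by $\sqrt K$, as it is in misspecified linear bandits. The bound is minimax optimal up to the factor $\log T$ when $N\le K$ and $K^4\le T\le 2^{N-1}$.

For arbitrarily drifting populations, without revealed cases, we achieve expected regret $O((\sqrt{KNT}+\sqrt K\sum_t\varepsilon_t)\log T)$ against every fixed policy, where $\varepsilon_t$ is the unknown mismatch in total variation. Here the factor $\sqrt K$ is necessary up to logarithms, for a range of mismatch levels and for tests with large finite result sets. All guarantees are statistical; we do not claim computational efficiency.

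## Introduction

A diagnostic policy chooses each test in light of earlier results and decides when to stop. Learning one from scratch can take exponentially many patients in the number of tests. Xu et al. (2015) therefore proposed to transfer knowledge from several source domains whose relation to the target is unknown. Their regret bound covers the selection of one source policy. It leaves open how quickly the optimal target policy can be approached, and how much is lost when the sources are only roughly right.

Three difficulties arise. i) The best target policy may differ from every source policy. ii) The learner sees only the tests it pays for, so it must extrapolate to test sequences it has never tried. iii) Extrapolation magnifies model errors. In a $K$-dimensional linear bandit, an error $\varepsilon$ can cost about $\sqrt K\varepsilon$ per round unless exponentially many actions are tried (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020).

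We show that diagnosis can escape this magnification. The results of all tests have a joint law, and that law limits how the errors of different policies can align. Our main tool is a cost estimator that combines $O(\log T)$ regressions, each with a different degree of distrust in the sources. It has small variance under the policy being used and small bias for every other policy. It needs no knowledge of the mismatch.

Theorem 1 is the general guarantee. Theorem 2 removes the factor $\sqrt K$ for stationary, verifiable cases under Hellinger mismatch. Theorems 3 and 4 give the lower bounds.

## Related Work

One line of work selects among given policies (Azar, Lazaric, and Brunskill 2013; Xu et al. 2015). A second learns testing policies without sources (Atan and van der Schaar 2016; Chen and Al Kontar 2025) or learns general decision trees from trajectories (Fiegel et al. 2023; Zhang 2026). For general discrete tests, the bounds in this second line grow with the number of states or patient profiles.

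Modeling the target as a source mixture (Mansour, Mohri, and Rostamizadeh 2008) turns policies into arms of a linear bandit. Misspecified linear bandit methods then give $\tilde O(K\sqrt T+\sqrt K\varepsilon T)$ for stationary targets (Lattimore, Szepesvári, and Weisz 2020; Foster et al. 2020). For adversarial sequences, Liu et al. (2024) obtain $\tilde O(K\sqrt T+\sqrt K\sum_t\varepsilon_t)$ given a bound on $\sum_t\varepsilon_t$. Theorem 1 needs no such bound, and improves the first term when $N\ll K$. Amortila, Cao, and Krishnamurthy (2024) avoid magnification at a sample cost governed by a coverage coefficient, which here can be exponential in $N$.

| | Regret with exact sources | Added cost per patient | Drift allowed | Mismatch may be unknown |
|---|---|---|---|---|
| Lattimore et al. | $K\sqrt T$ | $\sqrt K\varepsilon$ | No | Yes |
| Liu et al. | $K\sqrt T$ | $\sqrt K\varepsilon$ | Yes | No |
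| Theorem 1 | $\sqrt{KNT}$ | $\sqrt K\varepsilon$ | Yes | Yes |
| Theorem 2 (verifiable cases) | $\sqrt{KNT}+K^2$ | $h$ | No | Yes |

Table 1: Guarantees up to logarithms. The mismatch is $\varepsilon$ in total variation and $h\ge\varepsilon$ in Hellinger distance.

Our construction draws on several known ideas:

- optimal design (Kiefer and Wolfowitz 1960) and Lewis weights (Lewis 1978);
- log-determinant regularization (Foster et al. 2020; Zimmert and Lattimore 2022) and power potentials (Audibert and Bubeck 2009);
- the geometric decompositions of real interpolation (Bergh and Löfström 1976).

The lower bounds adapt the hypercube instance of Dani, Hayes, and Kakade (2007) and the nearly orthogonal features of Du et al. (2020).

## Computer-aided Diagnosis System

There are $N$ tests, each with finitely many results, and a finite set $\mathcal D$ of diagnoses. Put $n=2^N|\mathcal D|$. We assume $n\ge4$ and $T\ge8$.

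A *patient* $\omega$ specifies the result of every test. It also specifies a total cost in $[0,1]$ for every set of performed tests and final diagnosis. A *population* is a distribution over patients.

A *state* $s$ lists the tests performed so far and their results. A policy orders tests adaptively and then gives a diagnosis $d$. The learner observes the *record* $z=(s,d)$ and the realized cost $c$. Let $Z$ be the set of records.

### Diagnostic policy construction

We represent a randomized policy by a vector $x\in[0,1]^Z$. The entry $x(s,d)$ is the probability of ending in $(s,d)$ on a patient whose results agree with $s$. These vectors form a polytope $X$. Choosing the set of tests and the diagnosis uniformly gives $x^0\equiv1/n$.

For a patient $\omega$, let $y_\omega(s,d)$ indicate agreement with $s$. Let $g_\omega(s,d)$ be this indicator times the corresponding cost. Write $y_P,g_P$ for their means under a population $P$, so that $0\le g_P\le y_P$. Under policy $x$,

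$$\Pr(\text{record}=z)=x(z)y_P(z),\qquad \mathbb E[c\,\mathbf 1\{\text{record}=z\}]=x(z)g_P(z).$$

The expected cost is $V_P(x)=\langle x,g_P\rangle$. Since $\sum_zy_P(z)=n$, Jensen's inequality gives, for positive $x\in X$,

$$\sum_z x(z)^{1-a}y_P(z)\le n^a\qquad(0\le a\le1).\tag{1}$$

Powers of vectors are taken entrywise, and $C$ denotes an absolute constant that may change between uses.

## Transfer Learning in Diagnosis

### Prior knowledge

The learner knows $K$ source populations. Their optimal policies alone would not suffice. If one source is entirely healthy and another entirely sick, neither optimal policy needs any test, although their mixture may need many.

Let $\mathcal M$ be the set of source mixtures. Let $U$ be the span of their vectors $g_P$, with dimension $1\le r\le K$. Fix a matrix $F\in\mathbb R^{Z\times r}$ whose columns are a basis of $U$.

The learner also chooses a *reference population* $Q$, such as the average of the sources. We define the *mismatch* of a population $P$ as

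$$\operatorname{mis}(P)=\inf_{P'\in\mathcal M,\ f\in L^2(Q)}\Big\{\|f\|_{L^2(Q)}+\sqrt r\,\max_{x\in X}\big|\langle x,\ g_P-g_{P'}-\mathbb E_Q[f(\omega)g_\omega]\rangle\big|\Big\}.$$

The part of the error explained by reweighting $Q$ is charged without magnification. Only the remainder is multiplied by $\sqrt r$. Taking $f=0$ shows that

$$\operatorname{mis}(P)\le\sqrt r\,\operatorname{TV}(P,\mathcal M)\le\sqrt r.\tag{2}$$

### Algorithm Overview

The algorithm takes a nonempty compact convex set of candidate policies $\mathcal X\subseteq X$, by default $X$. It also takes a parameter $\gamma\in[T^{-1/2},1]$, by default $\gamma=\min\{1,\ln T\sqrt{r\ln n/T}\}$. Set

$$q=\frac1{4\ln n},\quad p=1-q,\quad \eta=\frac{q\gamma}{32},\quad J=1+\lceil3\log_2T\rceil,$$

and let $\tau_0=0$ and $\tau_j=4^{j-1}/T^2$ for $1\le j\le J$.

The algorithm maintains three objects:

- a policy $x\in\mathcal X_\gamma=(1-\gamma)\mathcal X+\gamma x^0$;
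- record weights $w\in[1/|Z|,\infty)^Z$;
- a matrix $H\in\mathcal H=\frac{1}{|Z|T^2}I+r\operatorname{conv}\{uu^\top:u\in X\}$.

### Cost estimation

Let $\Gamma_0=\mathbb E_Q[g_\omega g_\omega^\top]$. Given $(x,H,w)$, define

$$D=\operatorname{diag}(w/x^p),\quad \Gamma=\Gamma_0+H^{-1},\quad S_j=D+\tau_j\Gamma,\quad G_j=F^\top S_j^{-1}F.$$

The matrix $D$ plays the role of sampling noise, and $\tau_j\Gamma$ that of model error. Generalized least squares at level $j$ is the projection $\Pi_j=FG_j^{-1}F^\top S_j^{-1}$ onto $U$. With $R_j=DS_j^{-1}$ and $R_{J+1}=0$, we combine the levels as

$$M=\sum_{j=0}^J(R_j-R_{j+1})\Pi_j.$$

Since $R_0=I$, we have $Mv=v$ for $v\in U$.

### Policy selection

All three objects are tuned through one potential,

$$\Psi(x,H,w)=-\sum_{j=0}^J\ln\det G_j-\langle x^p,w\rangle.$$

**Algorithm 1: Transfer from imperfect sources.** For each patient $t$:

1. Find a saddle point $(x_t,H_t,w_t)$ of $\eta\sum_{i<t}\langle\tilde g_i,x\rangle+\Psi(x,H,w)$, minimizing over $(x,H)$ and maximizing over $w$.
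2. Apply $x_t$ and observe $(z_t,c_t)$.
3. Set $\hat g_t=M_t\,\mathbf e_{z_t}c_t/x_t(z_t)$ and $\tilde g_t=\hat g_t-w_t/T$, where $\mathbf e_z$ is a coordinate vector.

### Learning the reference population

For a stationary target, $Q$ can be learned under the following assumption. Algorithm 1 does not need it.

**Assumption (Verifiable cases).** *A patient consists of the test results and a label from a finite set. Costs are a known function of the patient and the actions. The label is revealed when a fully tested case is closed.*

Write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Then $\operatorname{TV}\le h$ and $h^2\le2\operatorname{TV}$.

We use the following result on robust density estimation (Birgé 2006; Baraud and Birgé 2018). For a finite family $\mathcal N$ of distributions and $m$ independent samples from any $P$, there is an estimator $Q\in\mathcal N$ such that, with probability at least $1-1/T$,

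$$h^2(P,Q)\le C\Big(\min_{P'\in\mathcal N}h^2(P,P')+\frac{\ln|\mathcal N|+\ln T}{m}\Big).$$

Let $\mathcal N$ consist of the mixtures whose weights are multiples of $1/K^2$. It has at most $(K^2+1)^K$ elements and approximates every mixture within squared Hellinger distance $1/K$. If $m=\lceil K^2\ln T\rceil\le T$, then with probability at least $1-1/T$,

$$h(P,Q)\le C_1\big(h(P,\mathcal M)+K^{-1/2}\big)\tag{3}$$

for an absolute constant $C_1$.

**Algorithm 2: Transfer with a learned reference.**

1. Perform all tests on the first $\min\{m,T\}$ patients and compute $Q$.
2. Set $\mathcal X=\{x\in X:V_Q(x)\le\min_XV_Q+4C_1/\sqrt K\}$.
3. Run Algorithm 1 with $Q$ and $\mathcal X$ on the remaining patients.

## Theoretical Performance Evaluation

### Learning regret bound

Patient $t$ is drawn from a population $P_t$, which may depend on the past. The regret against a set of policies $\mathcal X$ is

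$$\operatorname{Reg}(T)=\max_{u\in\mathcal X}\ \mathbb E\sum_{t=1}^T\big[V_{P_t}(x_t)-V_{P_t}(u)\big].$$

**Theorem 1.** *For every reference $Q$ and every sequence of populations, the regret of Algorithm 1 against $\mathcal X$ satisfies*

$$\operatorname{Reg}(T)\le C\ln T\Big(\sqrt{rT\ln n}+\mathbb E\sum_{t=1}^T\operatorname{mis}(P_t)\Big).$$

*Proof.* The bound is trivial if $\gamma=1$, so we may assume $\gamma<1$ and hence $r\le T$. We derive the saddle point conditions, bound the variance and bias of the estimator, and then sum over patients. The index $t$ is omitted in Steps 1–3.

**Step 1: The saddle point.** For any $v$, the quantity $v^\top S_j^{-1}v$ is the minimum of

$$\sum_z\frac{x(z)^p}{w(z)}v_1(z)^2+v_2^\top Hv_2+\|v_3\|^2$$

over decompositions $v=v_1+\sqrt{\tau_j}(v_2+\Gamma_0^{1/2}v_3)$. It is therefore concave in $(x,H)$. Thus $G_j$ is concave in the semidefinite order, and $-\ln\det G_j$ is convex in $(x,H)$. So is $\Psi$.

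By the Gauss–Markov theorem, $-\ln\det G_j=\min_{B^\top F=I}\ln\det(B^\top S_jB)$. Hence $\Psi$ is concave in $w$. It tends to $-\infty$ as $\|w\|\to\infty$, uniformly on the compact set $\mathcal X_\gamma\times\mathcal H$. The minimax theorem gives a saddle point.

At this point, put $L_j=S_j^{-1}FG_j^{-1/2}$, and let $\ell_j(z)$ be the Euclidean norm of row $z$ of $L_j$. Then $L_j^\top S_jL_j=I_r$, and the differential of $-\ln\det G_j$ is $\operatorname{tr}(L_j^\top\,dS_j\,L_j)$.

Optimality in $w(z)$ gives

$$\sum_{j=0}^J\ell_j(z)^2\le x(z)^{2p},\tag{4}$$

with equality whenever $w(z)>1/|Z|$. Consequently,

$$\langle x^p,w\rangle\le1+\sum_j\operatorname{tr}(L_j^\top DL_j)\le1+r(J+1).\tag{5}$$

Optimality in $H$ gives, for each $H'\in\mathcal H$,

$$\sum_j\tau_j\operatorname{tr}(L_j^\top H^{-1}H'H^{-1}L_j)\le\sum_j\tau_j\operatorname{tr}(L_j^\top H^{-1}L_j)\le rJ.$$

For $u\in X$ we can choose $H'\succeq ruu^\top$, so $\sum_j\tau_j\|L_j^\top H^{-1}u\|^2\le J$. Also $\sqrt{\tau_j}\|L_j^\top\Gamma_0u\|\le1$, because $\tau_j\Gamma_0\preceq S_j$ and $u^\top\Gamma_0u\le1$. Put $a_j(u)=\sqrt{\tau_j}\|L_j^\top\Gamma u\|$. Cauchy–Schwarz yields

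$$\sum_{j=1}^Ja_j(u)\le2J\qquad\text{for every }u\in X.\tag{6}$$

Define $\|v\|_{(j)}^2=v^\top S_j^{-1}v$. These norms decrease with $j$. The map $\Pi_j=S_jL_jL_j^\top$ is the orthogonal projection for the $j$th norm, so every $v$ satisfies

$$\|\Pi_jv\|_{(j)}=\|L_j^\top v\|\le\min\Big\{\|v\|_{(j)},\ \sum_z\ell_j(z)|v(z)|\Big\}.\tag{7}$$

For $v\in U$ we have $S_j^{-1}v=L_jL_j^\top v$. Since $I-R_j=\tau_j\Gamma S_j^{-1}$, every $v\in U$ satisfies

$$|(R_jv)(z)|\le D_{zz}\ell_j(z)\|v\|_{(j)},\qquad|\langle u,(I-R_j)v\rangle|\le a_j(u)\sqrt{\tau_j}\|v\|_{(j)}.\tag{8}$$

**Step 2: Size and variance.** Suppose record $z$ is observed with cost $c$. Let $v_j=\Pi_j\mathbf e_zc/x(z)$. By (4) and (7),

$$\sum_j\|v_j\|_{(j)}^2\le x(z)^{-2q}.$$

Apply (8) to each term of $\hat g=\sum_j(R_j-R_{j+1})v_j$, using $\|v_j\|_{(j+1)}\le\|v_j\|_{(j)}$. Cauchy–Schwarz and (4) then give

$$|\hat g(z')|\le2w(z')\,x(z)^{-q}\qquad\text{for all }z'.\tag{9}$$

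Let $A_j=S_j^{-1}-S_{j+1}^{-1}$ for $j<J$, and $A_J=S_J^{-1}$. Then $0\preceq A_j\preceq S_j^{-1}$, $\sum_jA_j=D^{-1}$ and $\hat g=D\sum_jA_jv_j$. Expanding $\sum_j(v_j-\hat g)^\top A_j(v_j-\hat g)\ge0$ gives

$$\hat g^\top D^{-1}\hat g\le\sum_jv_j^\top A_jv_j\le x(z)^{-2q}.\tag{10}$$

**Step 3: Bias.** Under population $P$, the mean of $\hat g$ is $Mg_P$. We claim that every $u\in X$ satisfies

$$|\langle u,Mg_P-g_P\rangle|\le25J\Big(\operatorname{mis}(P)+\frac1T\Big)+\frac{\langle u,w\rangle}T.\tag{11}$$

Choose $P'$ and $f$ within $1/T$ of the infimum defining $\operatorname{mis}(P)$. Put $e=g_P-g_{P'}$, $e''=\mathbb E_Q[fg_\omega]$ and $e'=e-e''$. Then $Mg_P-g_P=Me-e$, and $|\langle u,e\rangle|\le\operatorname{mis}(P)+1/T$.

Let $\beta=\sqrt{e^\top\Gamma^{-1}e}$. For all $v$ we have $\langle v,e''\rangle\le\|f\|\sqrt{v^\top\Gamma_0v}$, so $e''^\top\Gamma^{-1}e''\le\|f\|^2$. Also $\Gamma^{-1}\preceq H$ and $|e'(z)|\le1+\|f\|$. The triangle inequality and (2) give

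$$\beta\le\|f\|+\sqrt r\max_{u'\in X}|\langle u',e'\rangle|+\frac{1+\|f\|}T\le2\operatorname{mis}(P)+\frac3T\le T.$$

Now let $v_j=\Pi_je$. For $j\ge1$, (7) and $S_j\succeq\tau_j\Gamma$ give $\|v_j\|_{(j)}\le\beta/\sqrt{\tau_j}$. For $j=0$, (7), (4) and (1) give

$$\|v_0\|_{(0)}\le\langle x^p,y_P+y_{P'}\rangle\le2n^q\le3.$$

Write

$$Me=\sum_{j=1}^{J}(I-R_j)v_{j-1}-\sum_{j=1}^{J-1}(I-R_j)v_j+R_Jv_J.$$

Recall that $\sqrt{\tau_1}=1/T$ and that $\sqrt{\tau_j}$ doubles at each later level. By (8) and (6), the two sums contribute at most $2J(3\beta+3/T)$ to $|\langle u,Me\rangle|$. Since $\sqrt{\tau_J}\ge T^2$, (8) and (4) give $|(R_Jv_J)(z)|\le w(z)\beta/T^2\le w(z)/T$. Adding these bounds proves (11).

**Step 4: Regret for the estimated costs.** Let $\psi(\rho)=1-\rho^p+p(\rho-1)$. It is convex, with $\psi(1)=\psi'(1)=0$ and $\psi''\ge q/4$ on $(0,2]$. Hence $\psi(\rho)\ge\frac q8\min\{(\rho-1)^2,|\rho-1|\}$, and

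$$\psi(\rho)+a(\rho-1)\ge-2a^2/q\qquad(\rho>0,\ |a|\le q/8).\tag{12}$$

Define $\Phi_t(x,H)=\eta\sum_{i\le t}\langle\tilde g_i,x\rangle+\max_w\Psi(x,H,w)$. Bound the maximum below by its value at $w_t$. First-order optimality of $(x_t,H_t)$ and convexity of the determinant terms give

$$\Phi_{t-1}(x,H)\ge\Phi_{t-1}(x_t,H_t)+\sum_zw_t(z)x_t(z)^p\,\psi\big(x(z)/x_t(z)\big).$$

We add $\eta\langle\tilde g_t,x\rangle$ and apply (12) with $a=\eta\tilde g_t(z)x_t(z)^q/w_t(z)$. This is allowed because (9) and $x_t\ge\gamma/n$ give $|a|\le3\eta(n/\gamma)^q\le4\eta/\gamma=q/8$. We obtain

$$\min\Phi_t\ge\min\Phi_{t-1}+\eta\langle\tilde g_t,x_t\rangle-\frac{2\eta^2}q\tilde g_t^\top D_t^{-1}\tilde g_t.\tag{13}$$

Fix $u\in\mathcal X$ and set $\bar u=(1-\gamma)^2u+\gamma(1-\gamma)x^0+\gamma x_1$. This is a nonrandom point of $\mathcal X_\gamma$ with $\bar u\ge\gamma x_1$.

Given $w$, let $w'=\max\{\gamma^pw,1/|Z|\}$ entrywise. Then $\langle\bar u^p,w\rangle\ge\langle x_1^p,w'\rangle-1$ and $S_j(\bar u,H_1,w)\preceq\gamma^{-2}S_j(x_1,H_1,w')$. Therefore

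$$\Phi_0(\bar u,H_1)\le\min\Phi_0+1+2r(J+1)\ln(1/\gamma).$$

Summing (13) and comparing with $\Phi_T(\bar u,H_1)$ gives

$$\sum_t\langle\tilde g_t,x_t-\bar u\rangle\le\frac{1+2r(J+1)\ln(1/\gamma)}\eta+\frac\gamma{16}\sum_t\tilde g_t^\top D_t^{-1}\tilde g_t.\tag{14}$$

**Step 5: Summation.** By (10), (1) and (5), each quadratic form in (14) has conditional mean at most $2n^{2q}+2(1+r(J+1))/T^2\le C$.

Apply (11) to $\bar u$ and to $x_t$. For $\bar u$, the correction $-w_t/T$ in $\tilde g_t$ cancels the last term of (11). For $x_t$, these two terms cost at most $2(1+r(J+1))/T$ per patient, by (5). Replacing $\bar u$ by $u$ costs at most $2\gamma$ per patient.

The argument also applies if the algorithm serves only a subset $\mathcal I$ of the patients, with membership decided before testing. The regret on $\mathcal I$ is at most

$$C\Big(\gamma\,\mathbb E|\mathcal I|+\frac{r\ln n\,\ln^2T}\gamma+\ln T\ \mathbb E\sum_{t\in\mathcal I}\operatorname{mis}(P_t)\Big).\tag{15}$$

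The default $\gamma$ gives the theorem. □

Theorem 1 and (2) give the total variation bound in the abstract. Because drift is allowed, the theorem also handles contexts.

**Corollary.** *Suppose patient $t$ has an observed context $\theta_t\in[0,1]^W$ and population $P_{\theta_t}$. Suppose $|V_{P_\theta}(x)-V_{P_{\theta'}}(x)|\le L\|\theta-\theta'\|_\infty^\alpha$ for all $x\in X$, with $\alpha>0$ known. There is an algorithm whose regret against the optimal policy for each context, on every context sequence, is at most*

$$C(L+\ln T)(r\ln n)^{\frac\alpha{2\alpha+W}}T^{\frac{\alpha+W}{2\alpha+W}}+C\ln T\sum_t\operatorname{mis}(P_{\theta_t}).$$

*Proof.* Let $b=(T/(r\ln n))^{1/(2\alpha+W)}$ and $\gamma=b^{-\alpha}\ln T$. The claim is trivial if $\gamma\ge1$. Otherwise run one copy of Algorithm 1 in each of $\lfloor b\rfloor^W$ equal cubes. The optimal policy at the center of a cube is $2Lb^{-\alpha}$-optimal throughout it. Sum (15) over the cubes. □

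For comparison, Xu et al. (2015) obtain the exponent $(2\alpha+W)/(3\alpha+W)$ against the best source policy.

### Transfer under Hellinger mismatch

**Theorem 2.** *Suppose cases are verifiable and patients are drawn independently from any population $P$. Let $h=h(P,\mathcal M)$. Without knowing $h$, Algorithm 2 has regret against all of $X$ at most*

$$C\ln T\big(\sqrt{KT\ln n}+hT+K^2\big).$$

*Proof.* The first stage costs at most $m$, and failure of (3) adds at most 1 in expectation. Condition on a first stage satisfying (3).

Suppose $h\ge K^{-1/2}$. Then $|V_P-V_Q|\le2C_1h$ on $X$, so every policy in $\mathcal X$ is $8C_1h$-optimal. Each policy played has regret at most $8C_1h+\gamma$, which proves the bound.

Suppose $h<K^{-1/2}$. Then $h(P,Q)\le2C_1/\sqrt K$, so $\mathcal X$ contains the optimal policy. Let $P'\in\mathcal M$ attain distance $h$, and put $\xi=\sqrt P-\sqrt{P'}$. Then

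$$P-P'=2\xi\sqrt Q+\xi\big(\sqrt P+\sqrt{P'}-2\sqrt Q\big).$$

The first term equals $fQ$, where $f=2\xi/\sqrt Q$ on the support of $Q$. This $f$ has $\|f\|_{L^2(Q)}\le2h$. By Cauchy–Schwarz, the second term has $\ell_1$ norm at most

$$h\big(2h(P,Q)+h\big)\le(4C_1+1)h/\sqrt K.$$

Costs lie in $[0,1]$ and $r\le K$, so $\operatorname{mis}(P)\le(4C_1+3)h$. The bound follows from (15), or is trivial if $\gamma=1$. □

The theorem also covers estimated sources. Suppose the target is a mixture of the true sources and each source model has Hellinger error at most $\delta$. Joint convexity of the squared Hellinger distance gives $h\le\delta$.

### Limits of transfer

In all instances below, there is a label $Y\in\{\pm1\}$, revealed after every case. A wrong diagnosis costs $1/2$, test costs are known and additive, and the target is stationary. Each proof averages over finitely many targets, so we may fix the learner's random seed.

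**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for $N$ binary tests.*

*(a) If $N\ge4$, $2\le K\le2^{N/2}$ and $T\ge K$, there are test costs and $K$ sources such that every learner has regret at least $c_0\sqrt{K\mu T}$ on some exact mixture. Here $\mu=\min\{K,N,(T/K)^{1/3}\}$.*

*(b) If $T\le2^{N-1}$ and $h\in[0,1]$, there are test costs and $K$ sources such that every learner has regret at least $hT/8$ on some $P$ with $h(P,\mathcal M)\le h$.*

Thus, for $N\le K$, $K^4\le T\le2^{N-1}$ and $h\le1$, the minimax regret is $\sqrt{KNT}+hT$ up to a factor $O(\ln T)$. This holds whether or not $h$ is known.

*Proof of (a).* **Instance.** Let $k=\max\{1,\lfloor\mu/4\rfloor\}$, and let $m$ be the largest power of two with $2mk\le K$. Put $\nu=\frac k4\sqrt{m/T}$. Then $k\ge\mu/8$, $mk\ge K/4$ and $\nu\le1/(4k)$.

Use $\log_2m$ free tests to reveal a block $i\in[m]$. Use $2k$ further tests $(j,b)\in[k]\times\{\pm1\}$, each costing $1/(8k)$. Any remaining tests are free and constant.

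A patient has uniform signs $\zeta_1,\dots,\zeta_k$, an index $I\in\{0,\dots,k\}$ and a sign $\sigma$. Test $(j,b)$ returns $\zeta_j$ if $j\ne I$, and $b\zeta_j$ if $j=I$. The label is $\prod_j\zeta_j$ if $I=0$, and $\sigma\prod_j\zeta_j$ otherwise.

Source $(i,j,\sigma)$ has block $i$ and sign $\sigma$. It has $I=0$ with probability $3/4$ and $I=j$ otherwise. We repeat sources to reach $K$. For $v\in\{\pm1\}^{m\times k}$, the target $P_v$ gives source $(i,j,\sigma)$ weight $(1+\nu\sigma v_{ij})/(2mk)$.

The comparator performs the tests $(j,v_{ij})$ and outputs the product of their results. It pays $1/8$ for tests and has $\mathbb E[dY]=(3+\nu)/4$.

**Regret of one policy.** Fix a deterministic policy and a block. For $\upsilon\in\{\pm1\}^k$, call the run in which both tests of each pair $j$ return $\upsilon_j$ the *plain run*. Let $(j,a_j)$ be its first test in pair $j$, with $a_j=1$ if the pair is untouched. Let $E$ be the set of pairs it tests twice. Call the run *complete* if it touches every pair.

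The sign $a_j$ does not depend on $\upsilon_j$. We can therefore generate the patient from a uniform $\upsilon$, independent of $(I,\sigma)$, by setting $\zeta_j=a_j\upsilon_j$ for $j=I$ and $\zeta_j=\upsilon_j$ otherwise. The actual run equals the plain run unless $I\in E$.

Given $\upsilon$, the event $I\notin E$ contributes

$$d\prod_j\upsilon_j\cdot\Big(\frac34+\frac\nu{4k}\sum_{j\notin E}a_jv_{ij}\Big)$$

to $\mathbb E[dY]$. Over incomplete runs these contributions cancel, by flipping the first untouched $\upsilon_j$. The event $I\in E$ contributes at most $\nu|E|/(4k)$, since test results do not depend on $\sigma$.

Given a complete plain run, the expected number of paid tests is at least $(1-\frac{|E|}{4k})(k+|E|)\ge k+|E|/2$. Such a run thus contributes regret at least $\frac{|E|}{16k}+\frac\nu{8k}\#\{j\notin E:a_j\ne v_{ij}\}$. After the cancellation, an incomplete run contributes at least $\frac3{16}-\frac18$. Since $\nu\le1/4$, the policy has regret at least

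$$\mathbb E\Big[\frac{|E|}{32k}+\frac\nu{8k}\#\{j:a_j\ne v_{ij}\}\Big].\tag{16}$$

**Information.** After each case, reveal $i$, $\upsilon$ and $Y$, and also $I$ if $I\in E$. These determine the learner's observations. Given $(i,\upsilon)$, flipping $v_{ij}$ changes two outcome probabilities by $\nu/(4k)$. Each is at least $3/(32k)$ if $j\in E$, and at least $3(k-|E|)/(32k)$ otherwise. Bounding KL by $\chi^2$, the divergences summed over $j$ are at most $4\nu^2(1+|E|)/(3k)$.

Suppose the regret averaged over $v$ is below $\nu T/32$. By (16), $\sum_t|E_t|$ has average expectation at most $k\nu T\le T$. By the chain rule, the divergence between the histories under $v$ and under $v$ with coordinate $(i,j)$ flipped, averaged over $(v,i,j)$, is at most $8\nu^2T/(3mk^2)=1/6$.

Pinsker's inequality bounds the average total variation by $1/2$. As in Assouad's lemma, $a_j\ne v_{ij}$ then has average probability at least $1/4$. Now (16) gives regret at least $\nu T/32$, a contradiction. Finally, $\nu T/32=\sqrt{mk^2T}/128\ge c_0\sqrt{K\mu T}$.

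*Proof of (b).* Let tests be free, and let every source be uniform on pairs $(o,Y)$ of results and label. Take the target $P(o,Y)=2^{-N-1}(1+hYv(o))$ with independent uniform signs $v(o)$. Its Hellinger distance from the sources is at most $h$, and its optimal cost given any $o$ is $(1-h)/4$. Each patient has a previously unseen $o$ with probability at least $1/2$. Any learner then has expected cost $1/4$. □

The next result shows that Hellinger distance cannot be replaced by total variation in Theorem 2, even though the learner may buy every test.

**Theorem 4.** *Let $k=\lceil\log_2T\rceil$ and*

$$T^{-1/2}\le\varepsilon\le\frac{K^{-3/10}T^{-2/5}}{13k}.$$

*There is an instance with $2k$ tests, finite result sets and $2K$ sources in which every learner, even one knowing $\varepsilon$, has regret at least $\frac1{16}\sqrt{K/k}\,\varepsilon T$ on some $P$ with $\operatorname{TV}(P,\mathcal M)\le\varepsilon$.*

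For example, take $T=K^8$ and the largest allowed $\varepsilon$. Up to logarithms, the regret is at least $K^5$, while $\sqrt{KNT}+\varepsilon T+K^2$ is of order $K^{4.5}$.

*Proof.* Put $\kappa=1/(8k)$, $A=\sqrt{K/(4k)}$ and $m=\lceil128K\varepsilon^2T\rceil$. Since $\varepsilon^2T\ge1$, we have $128K\le m\le129K\varepsilon^2T$. Using $K^{3/2}\varepsilon^5T^2\le(13k)^{-5}$, we get

$$\frac{4m\varepsilon}\kappa\le4128\,kK\varepsilon^5T^2\le1,\qquad\frac{4mA\varepsilon^3T}{\kappa^2}\le16512\,k^2K^{3/2}\varepsilon^5T^2\le\frac1{16}.\tag{17}$$

In particular, $m\le2^k$ and $A\varepsilon\le\kappa/4$. By Hoeffding's inequality and a union bound, there are $\phi_1,\dots,\phi_m\in\{\pm1\}^K$ with $|\langle\phi_a,\phi_b\rangle|\le K/A$ for all $a\ne b$.

**Tests.** A patient has a hidden table $B\in\{\pm1\}^m$ and an independent uniform label $Y$. Fix a surjection $\iota:\{\pm1\}^k\to[m]$. Independently for each $s\in\{\pm1\}^k$, draw signs $\zeta_{s,1},\dots,\zeta_{s,k}$ uniformly subject to having product $YB_{\iota(s)}$. Test $(j,\pm)$ costs $\kappa$ and returns all $\zeta_{s,j}$ with $s_j=\pm1$.

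Every case is of one of three kinds.

- A *blind* case misses some pair. Its results are independent of $(B,Y)$, so its expected cost is at least $1/4$.
- A *pull of $b$* performs exactly the tests $(j,s_j)$ for some $s$ with $\iota(s)=b$. The results reveal only $YB_b$. When $\Pr(B_b=-1)\le1/2$, its expected cost is at least $1/8+\Pr(B_b=-1)/2$, and this cost is attainable.
- An *audit* touches every pair and tests some pair twice. It costs at least $1/8+\kappa$.

The sign $YB_b$ is independent of $B$. Hence the kind of case and the pulled index are independent of $B$ and of the type defined next, even under an adaptive policy.

**Populations.** Given a patient's *type*, the entries of $B$ are independent with the following means.

- The *clear* type has $B\equiv1$.
- A *regular* type $(i,\sigma)\in[K]\times\{\pm1\}$ has $\mathbb EB_b=\sigma\phi_b(i)$.
- A *masking* type $(a,\sigma)\in[m]\times\{\pm1\}$ has $\mathbb EB_a=0$, and $\mathbb EB_b=\sigma A\langle\phi_a,\phi_b\rangle/K$ for $b\ne a$.

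Source $(i,\sigma)$ puts mass $1-2\kappa$ on the clear type and $\kappa$ on regular type $(i,\sigma)$. It spreads the remaining mass $\kappa$ uniformly over the masking types. Let $P_0$ be the uniform mixture. Under $P_0$, $\Pr(B_b=-1)=\kappa$ for all $b$, so each audit has regret at least $\kappa/2$ and no kind of case has negative regret.

To form $P_a$, take the mixture with weights $(1+2A\varepsilon\sigma\phi_a(i)/\kappa)/(2K)$. Then move mass $\varepsilon$ from masking type $(a,+)$ to $(a,-)$. Both steps are valid by (17), and $\operatorname{TV}(P_a,\mathcal M)\le\varepsilon$.

The two changes cancel in $\mathbb EB_b$ for every $b\ne a$, while $\Pr(B_a=-1)=\kappa-A\varepsilon$. Under $P_a$, every case other than a pull of $a$ therefore has regret at least $A\varepsilon/2$.

**Information.** We bound the divergence from $P_0$ to $P_a$ by $\chi^2$. Blind cases and pulls of $b\ne a$ contribute nothing. A pull of $a$ contributes at most $4A^2\varepsilon^2/\kappa=8K\varepsilon^2$. An audit contributes at most the divergence between the type distributions, which is at most $8(A^2+m)\varepsilon^2/\kappa\le16m\varepsilon^2/\kappa$. These bounds hold for randomized learners as well.

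Suppose a learner has regret below $A\varepsilon T/8$ under $P_0$. It then makes at most $A\varepsilon T/(4\kappa)$ audits in expectation. Choose an $a$ that it pulls at most $T/m$ times in expectation. By the chain rule and (17), the divergence between the two histories is at most $1/16+1/16$. Their total variation is thus at most $1/4$.

Under $P_0$, the probability of at least $T/2$ pulls of $a$ is at most $2/m\le1/4$. Under $P_a$ it is therefore at most $1/2$. The regret under $P_a$ is at least $A\varepsilon T/8$, which is the claimed bound. □

## Conclusion

The cost of imperfect sources depends on how their error is measured. For stationary, verifiable cases, a Hellinger error $h$ adds only $O(h\log T)$ per patient to a square-root regret bound, and $h$ need not be known. A total variation error can be magnified by about $\sqrt K$. Algorithm 1 incurs no more than this, up to a logarithm, even under arbitrary drift.

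We have not removed the factor $\log T$ or the $K^2$ start-up cost. An efficient implementation of the saddle point step also remains open.
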